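\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Exact across-the-function coverage of Gaussian process credible intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wahba proposed that pointwise 95\% credible intervals for a regression function, with smoothing chosen from the data, should contain the function at 95\% of the design points. We show that this fails in general, and that no rescaling based on the squared spectral coefficients of the data can repair it. We then construct a rescaling that does. For Gaussian process priors with polynomial eigenvalues, the fraction of points covered converges to the nominal level, uniformly over polished tail functions. The lengths are asymptotically those that would be chosen with knowledge of the true function. Both properties hold locally, on any partition whose number of cells is of smaller order than the degrees of freedom $k$ of the fit. We also determine how much extrapolation is needed. It suffices that the signal is negligible beyond frequency $o(k\log k)$, whereas for a cut-off of larger order than $k\log k$ no valid intervals come within a constant factor of the oracle length. A variant is honest over a full Sobolev ball.
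\end{abstract}

\section{Introduction and main result}

Let $x_1,\dots,x_n$ be known points in an arbitrary set, possibly depending on $n$, and suppose that the data are
\begin{equation}\label{model}
Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent standard normal errors. We identify $f$ with the vector of values $f_i=f(x_i)$. A centred Gaussian process with scale $c$ induces a prior $\mathcal N(0,cU_n)$ on this vector, and the posterior distribution is
\[
\mathcal N(S_cY,S_c),\qquad S_c=cU_n(I+cU_n)^{-1}.
\]
The number $k(c)=\tr S_c$ is the \emph{degrees of freedom} of the fit.

Sniekers and van der Vaart \cite{SV} study two estimators $\hat c$ of the scale. The \emph{risk-based} and the \emph{likelihood-based} estimator minimize, respectively,
\[
\|(I-S_c)Y\|^2+2\tr S_c\qquad\text{and}\qquad Y^T(I-S_c)Y-\log\det(I-S_c)
\]
over $I_n=[\log n/n,n^{m-1}]$, with $m$ as in \eqref{eig} below. We round the degrees of freedom up to an integer, so that $\hat k=\lceil k(\hat c)\rceil$ takes values in $K_n=\{\lceil k(c)\rceil:c\in I_n\}$. For $k\in K_n$ let $c_k$ solve $k(c_k)=k$, and put $S=S_{c_k}$ and $s_i^2=S_{ii}$. The marginal credible intervals are $(SY)_i\pm Ms_i$. The fraction of a set $B$ of design points at which they contain the truth is
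\[
F_B(M)=\frac1{|B|}\sum_{i\in B}1\bigl\{|(SY)_i-f_i|\le Ms_i\bigr\}.
\]
We drop the index when $B=\{1,\dots,n\}$. Given a level $\gamma\in(0,1)$, a Bayesian takes $M=z_\gamma=\Phi^{-1}((1+\gamma)/2)$. Someone who knew $f$ would take the \emph{oracle multiplier}
\[
M_B^*=\min\{M:F_B(M)\ge\gamma\}.
\]

Wahba \cite{Wahba} argued, with support from simulations, that $F(z_\gamma)\approx\gamma$ for cross-validated smoothing splines. Nychka \cite{Nychka} explained this \emph{across-the-function} property by treating the bias at a random design point as an additional, roughly normal, error. The property is the usual frequentist justification of the intervals reported for additive models \cite{MW}. It is also known that the coverage can be very uneven along the curve \cite{Nychka,CFN}.

The available theorems give inequalities. By Corollary~4 of \cite{SV}, $F(M)\ge\gamma$ with probability tending to one for polished tail functions, provided that $M$ exceeds a threshold depending on the unknown constants of the class. Cai, Low and Ma \cite{CLM} obtain average coverage of at least $\gamma$, with lengths that adapt over a limited range of smoothness. Hall and Horowitz \cite{HH} use the bootstrap to obtain at least nominal coverage at most points. Closest in spirit to our approach are Armstrong, Koles\'ar and Plagborg-M\o ller \cite{AKP}, who estimate low-order moments of the normalized biases and guard against the least favourable distribution with those moments.

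Equality can be had by making the bias negligible. This requires either undersmoothing, which lengthens the intervals by an unbounded factor, or a bias correction, which needs smoothness that the estimator has left unused (see \cite{CCF}). We prove that equality can be attained at the empirical Bayes scale itself, with the oracle multiplier. The bias at a given point cannot in general be estimated at this scale, but its \emph{distribution over the design points} can.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $U_n$, with orthonormal eigenvectors $e_j$, and put $\theta_j=\langle f,e_j\rangle$, with $\theta_j=0$ for $j>n$. Throughout we assume that
\begin{gather}
\lambda_j\asymp n/j^m\quad\text{for some }m>1,\label{eig}\\
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\max_{k\in K_n}\frac1n\#\{i:s_i^2<\delta k/n\}=0.\label{design}
\end{gather}
Condition \eqref{design} says that few points have a posterior variance far below average. It is implied by the design condition of \cite[Corollary~4]{SV}, read uniformly in $c$. Nothing else is assumed about the eigenvectors or the domain. The following class originates in \cite{SVZ}, and its discrete form in \cite{SV}.

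\begin{dfn}[Polished tail]
Fix constants $L,\rho>1$ and $J_0,d>0$. The class $\mathcal P_n$ consists of all $f$ with $\|f\|^2\le dn$ and
\[
\sum_{j\ge J}\theta_j^2\le L\sum_{J\le j\le\rho J}\theta_j^2\qquad\text{for all integers }J\ge J_0.
\]
\end{dfn}

We now describe the method. Choose functions $\ell=\ell(k)\le k$ and $H=H(k)$ tending to infinity, with $H=o(\log\ell)$, and put $T=(H^{-1}\log\ell)^{1/4}$. For each $k\in K_n$ fix a partition of the design points into at most $k/\ell$ cells $B$. The basic case has a single cell, $\ell=k$ and, for instance, $H=\sqrt{\log k}$.

We compare the posterior mean with a rougher one, given by the matrix $\bar S=S_{H^mc_k}$. Set
\[
X_i=\frac{(SY-\bar SY)_i}{s_i},\qquad
\sigma_i^2=\frac{(S^2)_{ii}}{s_i^2},\qquad
\tau_i^2=\frac{((\bar S-S)^2)_{ii}}{s_i^2},
\]
and let
\[
G=\Bigl\{i:\ s_i^2\ge\frac k{nT},\quad\sigma_i^2\ge\frac1T,\quad\tau_i^2\le\frac{\log\ell}{2T^2}\Bigr\}.
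\]
We estimate the coverage by
\begin{equation}\label{Fhat}
\hat F_B(M)=\frac2{\pi|B|}\sum_{i\in B\cap G}\int_0^T\frac{\sin Mt}{t}\,\cos(tX_i)\,e^{t^2(\tau_i^2-\sigma_i^2)/2}\,dt.
\end{equation}
This is Fourier deconvolution \cite{CH,Fan}, applied to dependent variables. Let $\hat M_B$ be the smallest positive solution of $\hat F_B(M)=\gamma$, or $z_\gamma$ if there is none. The \emph{calibrated intervals} are
\begin{equation}\label{intervals}
(SY)_i\pm\hat M_Bs_i,\qquad i\in B,
\end{equation}
with all quantities evaluated at $k=\hat k$. They depend neither on the constants of $\mathcal P_n$ nor on the smoothness of $f$.

\begin{thm}\label{main}
For both estimators $\hat c$, uniformly in $f\in\mathcal P_n$,
\begin{equation}\label{exact}
\sum_B\frac{|B|}n\bigl|F_B(\hat M_B)-\gamma\bigr|\stackrel P\to0,\qquad
\sum_B\frac{|B|}n\Bigl(\Bigl|\frac{\hat M_B}{M_B^*}-1\Bigr|\wedge1\Bigr)\stackrel P\to0.
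\end{equation}
In particular, with a single cell, $F(\hat M)\to\gamma$ and $\hat M/M^*\to1$ in probability. In that case the average length of the intervals is $O_P(n^{-\alpha/(1+2\alpha)})$ if also $\sum_jj^{2\alpha}\theta_j^2\lesssim n$, where $\alpha<m$ for the risk-based and $\alpha<m/2$ for the likelihood-based estimator.
\end{thm}

The theorem concerns the fraction covered in the sample at hand. By bounded convergence, the average of the pointwise coverage probabilities also tends to $\gamma$.

The partition deals with uneven coverage. On a line, take a growing number of equally long runs of consecutive points as cells. The fraction covered then tends to $\gamma$ in every subinterval that holds a fixed share of the design, whether $f$ is rough or smooth there.

Three further results delimit the role of the polished tail condition. Theorem~\ref{allf} shows that exact coverage of a slightly smoothed version of $f$ holds with no condition on $f$. Theorems~\ref{general} and~\ref{lower} show that the passage to $f$ itself has a threshold at frequency $k\log k$. Theorem~\ref{honest} combines exactness with honesty over a Sobolev ball.

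Some departure from $\ell_2$-methods is unavoidable, as can be seen in the leading example of \cite{SV}.

\begin{example}[Brownian motion]\label{BM}
Let $n_+=n+\frac12$, $x_i=i/n_+$ and $(U_n)_{ii'}=x_i\wedge x_{i'}$. By \cite[Example~5]{SV},
\[
e_j(i)=\sqrt{2/n_+}\,\sin\bigl((j-\tfrac12)\pi x_i\bigr),\qquad
\lambda_j^{-1}=4n_+\sin^2\bigl((j-\tfrac12)\pi/(2n_+)\bigr).
\]
Thus \eqref{eig} holds with $m=2$. Condition \eqref{design} follows from Lemma~\ref{abel}.
\end{example}

\begin{prop}\label{wahba}
Consider Example~\ref{BM} with the risk-based estimator. Let $\theta_j=\pm\sqrt n\,j^{-1/2-\alpha}$, where $0<\alpha<3/2$. Then $F(M)\to2\Phi(M/\sqrt v)-1$ in probability, uniformly in $M$, where
\[
v=\begin{cases}1/2&\text{if all signs are positive},\\
1/2+1/(4\alpha)&\text{if the signs are independent fair coin tosses.}\end{cases}
\]
Consequently, if $\mathcal P_n$ contains these functions, no multiplier that depends on the data only through $(\langle Y,e_j\rangle^2)_{j\le n}$ gives coverage tending to $\gamma$ uniformly over $\mathcal P_n$.
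\end{prop}

The ordinary 95\% intervals therefore cover about 99.4\% of the points in the first case. In the second they cover about 89\% if $\alpha=1/4$, and arbitrarily few if $\alpha$ is small. The last assertion excludes constant multipliers, as well as all corrections computed from the marginal likelihood or from unbiased estimates of the risk.

\subsection{Organization of the paper}
Section~\ref{sec:cov} analyses the estimator \eqref{Fhat} and proves Theorem~\ref{main}. Section~\ref{sec:ext} contains the lower bound and the honest variant, and Section~\ref{sec:disc} is a discussion. The proofs that are specific to Brownian motion are in Section~\ref{sec:proofs}, and auxiliary lemmas are in Section~\ref{sec:tech}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $w_j=w_j(c)=c\lambda_j/(1+c\lambda_j)$ for the eigenvalues of $S_c$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $k$ or the particular member $f$ of the class under consideration. The dependence on $k$ is mostly suppressed. Note that $0<\sigma_i\le1$ and that $\min K_n\to\infty$. Results of \cite{SV} are numbered as in its arXiv version.

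\section{Estimating the coverage}\label{sec:cov}

Put $\bar f=\bar Sf$. This function retains the detail of $f$ up to about $H$ times the resolution of the fit. It serves as a surrogate for $f$, an idea that we take from Genovese and Wasserman \cite{GW}. Define
\[
V_i=\frac{(SY-\bar f)_i}{s_i},\qquad\beta_i=\frac{(Sf-\bar f)_i}{s_i}.
\]
For fixed $k$, the unobservable error $V_i$ is $\mathcal N(\beta_i,\sigma_i^2)$, and the observable $X_i$ is $\mathcal N(\beta_i,\tau_i^2)$, with the same mean. For $Z$ standard normal let
\[
\bar F_B(M)=\frac1{|B|}\sum_{i\in B}1\{|V_i|\le M\},\qquad
\Psi_B(M)=\frac1{|B|}\sum_{i\in B}P(|\beta_i+\sigma_iZ|\le M).
\]
We compare such families of functions by
\[
\Delta(F,F')=\sum_B\frac{|B|}n\sup_{M\ge0}|F_B(M)-F'_B(M)|.
\]

\begin{thm}[Arbitrary functions]\label{allf}
Uniformly in $f\in\RR^n$,
\[
\max_{k\in K_n}\bigl[\Delta(\hat F,\Psi)+\Delta(\bar F,\Psi)\bigr]\stackrel P\to0.
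\]
Hence $\sum_B(|B|/n)\,|\bar F_B(\hat M_B)-\gamma|\to0$ in probability, uniformly in $f$, for every data-dependent choice of $k\in K_n$.
\end{thm}

\begin{proof}
We first check that $|G^c|/n\to0$, uniformly in $k$. Since $T\to\infty$, the first two requirements in $G$ fail for a vanishing fraction of the points, by \eqref{design} and Lemma~\ref{weights}(iii). By Lemma~\ref{weights}(i),
\[
\sum_is_i^2\tau_i^2\le\tr\bar S\lesssim Hk.
\]
Markov's inequality shows that the fraction of points meeting the first requirement but not the third is $\lesssim HT^3/\log\ell=1/T$.

Let $(\xi_i,\omega_i(t))$ stand for either $(V_i,1)$ or $(X_i,e^{t^2(\tau_i^2-\sigma_i^2)/2})$. In both cases
\[
\E\,\omega_i(t)\cos(t\xi_i)=\cos(t\beta_i)e^{-t^2\sigma_i^2/2}=:\phi_i(t).
\]
Define
\[
W_\xi=\frac1n\sum_B\int_0^T\Bigl|\sum_{i\in B\cap G}\bigl(\omega_i(t)\cos(t\xi_i)-\phi_i(t)\bigr)\Bigr|\,\frac{dt}t.
\]
Fourier inversion gives
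\[
P(|\beta_i+\sigma_iZ|\le M)=\frac2\pi\int_0^\infty\frac{\sin Mt}t\,\phi_i(t)\,dt.
\]
For $i\in G$ the range $t>T$ contributes at most $1/(\sigma_iT)\le T^{-1/2}$. Therefore
\begin{equation}\label{b1}
\Delta(\hat F,\Psi)\le W_X+T^{-1/2}+|G^c|/n.
\end{equation}

For $\bar F$ we use Esseen's inequality \cite[XVI.3]{Feller}. If two mean-zero laws have characteristic functions $\chi$ and $\chi'$, and the second has a density bounded by $b$, then their distribution functions differ by at most
\[
\frac1\pi\int_{-T}^T|\chi(t)-\chi'(t)|\,\frac{dt}{|t|}+\frac{24b}{\pi T}.
\]
Apply this in each cell to the symmetrized empirical law of $(V_i:i\in B\cap G)$ and to its expectation, which has a density bounded by $\sqrt T$. Summing over the cells gives
\begin{equation}\label{b2}
\Delta(\bar F,\Psi)\lesssim W_V+T^{-1/2}+|G^c|/n.
\end{equation}

It remains to bound $W_\xi$. For $i\in G$ and $t\le T$ we have $\omega_i(t)\le\ell^{1/4}$. The matrices $S$ and $\bar S-S$ have operator norm at most one, so the affine map $\varepsilon\mapsto(\xi_i)_{i\in G}$ has Lipschitz constant at most $\Lambda=\sqrt{nT/k}$. The inner sum in $W_\xi$ thus has Lipschitz constant at most $t\ell^{1/4}\Lambda\sqrt{|B|}$ as a function of $\varepsilon$. By the Gaussian Poincar\'e inequality \cite[Theorem~3.20]{BLM} this number also bounds its standard deviation. Since $\sum_B\sqrt{|B|}\le\sqrt{nk/\ell}$, we find
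\[
\E W_\xi\le T\ell^{1/4}\Lambda\sqrt{k/(n\ell)}=T^{3/2}\ell^{-1/4}\to0.
\]

The variable $W_\xi$ is itself a Lipschitz function of $\varepsilon$, with constant at most $T\ell^{1/4}\Lambda/\sqrt n\le T^{3/2}k^{-1/4}$. Gaussian concentration \cite[Theorem~5.6]{BLM} and the bound $T^3\le\log k$ give, for $\delta>0$,
\[
P(W_\xi>\E W_\xi+\delta)\le\exp\bigl(-\delta^2\sqrt k/(2\log k)\bigr).
\]
The sum of the right side over $k\ge\min K_n$ tends to zero. None of these bounds involves $f$, so \eqref{b1} and \eqref{b2} prove the first assertion.

The second assertion follows from
\begin{equation}\label{solve}
|\bar F_B(\hat M_B)-\gamma|\le(1-\gamma)^{-1}\sup_M|\bar F_B(M)-\hat F_B(M)|.
\end{equation}
This is clear if $\hat F_B(M)=\gamma$ has a solution. If not, then $\hat F_B<\gamma$ everywhere, because $\hat F_B$ is continuous and vanishes at zero. As $\bar F_B$ reaches one, the right side is then at least one.
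\end{proof}

\subsection{Coverage and length of the calibrated intervals}

To pass from $\bar f$ to $f$ we use the following condition, in which $\hat k$ may be any statistic with values in $K_n$.

\begin{dfn}[Horizon]
Let $h\ge1$ be a function. Sets $\F_n\subset\RR^n$ have \emph{horizon} $h$ relative to $\hat k$ if, uniformly in $f\in\F_n$ and with $S$ evaluated at $\hat k$,
\begin{equation}\label{horizon}
\|(I-S)f\|^2=O_P(\hat k),\qquad\sum_{j>\hat kh(\hat k)}\theta_j^2=o_P(\hat k).
\end{equation}
\end{dfn}

The first relation makes the squared bias at most of the order of the posterior variance, so that some large multiplier works. The second limits how far beyond the resolution of the fit this bias may originate.

\begin{thm}[Coverage]\label{general}
If $\F_n$ has horizon $h$ and $h=o(H)$, then \eqref{exact} holds uniformly in $f\in\F_n$, and with a single cell $\hat M=O_P(1)$. In particular, with a single cell every horizon $h(k)=o(\log k)$ is allowed, by the choice $\ell=k$ and $H=\sqrt{h\log k}$.
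\end{thm}

\begin{proof}
Lemma~\ref{weights}(ii) with $p=2$ and $A=H^m$ gives
\begin{equation}\label{hidden}
\|f-\bar f\|^2\lesssim(h/H)^{2m}\|(I-S)f\|^2+\sum_{j>\hat kh}\theta_j^2=o_P(\hat k).
\end{equation}
Put $r_i=(f-\bar f)_i/s_i$. By \eqref{hidden}, \eqref{design} and Markov's inequality, the fraction of points with $|r_i|>\delta$ is $o_P(1)$ for every $\delta>0$.

The function $F_B$ is the empirical distribution function of the $|V_i-r_i|$ in $B$, and the density of $|\beta_i+\sigma_iZ|$ is at most $1/\sigma_i$. Hence, for all $\delta,\sigma>0$,
\[
\Delta(F,\Psi)\le\Delta(\bar F,\Psi)+\frac\delta\sigma+\frac{\#\{i:|r_i|>\delta\}+\#\{i:\sigma_i<\sigma\}}n.
\]
Let $n\to\infty$, then $\delta\downarrow0$, and then $\sigma\downarrow0$. Theorem~\ref{allf} and Lemma~\ref{weights}(iii) give
\begin{equation}\label{FPsi}
\Delta(F,\Psi)\stackrel P\to0.
\end{equation}
Thus $\Delta(F,\hat F)\to0$ in probability. Inequality \eqref{solve} holds equally with $F_B$ in place of $\bar F_B$, and yields the first part of \eqref{exact}.

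For the second part put $q=\min(\gamma,1-\gamma)/2$. Call a cell \emph{$R$-regular} if at least a fraction $1-q$ of its points have $|\beta_i|\le R$ and $\sigma_i\ge1/R$. We have
\[
\sum_is_i^2\beta_i^2=\|(\bar S-S)f\|^2\le\|(I-S)f\|^2=O_P(\hat k).
\]
Fix $\eta>0$. By this bound, \eqref{design} and Lemma~\ref{weights}(iii), there is an $R$ such that, for large $n$ and with probability at least $1-\eta$, the $R$-regular cells contain at least $(1-\eta)n$ points.

There are positive constants $M_0$ and $\kappa$, depending only on $R$ and $\gamma$, such that every $R$-regular cell satisfies
\[
\Psi_B(M)\le RM+\gamma/2,\qquad\Psi_B(M_0)\ge\gamma+q/2,\qquad\Psi_B'\ge\kappa\ \text{ on }(0,M_0].
\]
Fix $0<\zeta<q/2$. By Theorem~\ref{allf} and \eqref{FPsi}, both $F_B$ and $\hat F_B$ are uniformly within $\zeta$ of $\Psi_B$, except in cells that together contain $o_P(n)$ points. In the other cells, $\Psi_B(\hat M_B)$ and $\Psi_B(M_B^*)$ lie within $\zeta$ of $\gamma$, because $\Psi_B$ is continuous. If such a cell is also regular, then both multipliers lie in $[\gamma/(4R),M_0]$ and they differ by at most $2\zeta/\kappa$. Letting $\zeta\downarrow0$ and then $\eta\downarrow0$ finishes the proof.
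\end{proof}

\subsection{Empirical Bayes}

Put $p=2$ for the risk-based and $p=1$ for the likelihood-based estimator, and let
\[
D_1(c)=\sum_j(1-w_j(c))^p\theta_j^2.
\]
We use the following oracle inequality \cite[Proposition~10, Theorem~12 and Lemma~14]{SV}. There is a function $D_2$, free of $f$ and with $D_2(c)\asymp k(c)$ on $I_n$, such that
\begin{equation}\label{oracle}
D_1(\hat c)+D_2(\hat c)\le(1+o_P(1))\inf_{c\in I_n}\bigl[D_1(c)+D_2(c)\bigr].
\end{equation}
For $p=2$ this function is $D_2(c)=\tr S_c^2$. The inequality holds for arbitrary triangular arrays of coefficients, and hence uniformly in $f$. If $\sum_jj^{2\alpha}\theta_j^2\lesssim n$ and $\alpha<pm/2$, then the infimum is $O(n^{1/(1+2\alpha)})$ \cite[Examples~19 and~22]{SV}.

\begin{proof}[Proof of Theorem~\ref{main}]
For $f\in\mathcal P_n$ and $J\ge J_0$ we have $\sum_{j>\rho J}\theta_j^2\le(1-1/L)\sum_{j\ge J}\theta_j^2$. Iterate this, starting from $J=\lceil C_0k(c)\rceil$ with $C_0$ as in Lemma~\ref{weights}(ii). For large $n$ and all $c\in I_n$ we obtain
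\begin{equation}\label{tail}
\sum_{j>hk(c)}\theta_j^2\le\epsilon(h)D_1(c)\qquad(h\ge C_0),
\end{equation}
where $\epsilon(h)\to0$ as $h\to\infty$ and $\epsilon$ does not depend on $f$, $c$ or $n$. By Lemma~\ref{weights}(ii), choosing first $h$ and then $A$ large, there is a constant $A>1$ with $D_1(Ac)\le D_1(c)/4$ on $I_n$.

If $A\hat c\in I_n$, then \eqref{oracle} gives $D_1(\hat c)\le2D_1(A\hat c)+2D_2(A\hat c)$, outside an event of vanishing probability. Hence $D_1(\hat c)\lesssim k(\hat c)$. If $A\hat c\notin I_n$, then $k(\hat c)\gtrsim n\gtrsim\|f\|^2\ge D_1(\hat c)$.

Since $c_{\hat k}\ge\hat c$, we have $\|(I-S)f\|^2\le D_1(\hat c)$, and the first relation in \eqref{horizon} follows. By \eqref{tail} the second holds with $h=\sqrt H$. Theorem~\ref{general} now gives \eqref{exact}. With a single cell the average length is at most $2\hat M(\hat k/n)^{1/2}$, which has the stated order by \eqref{oracle}.
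\end{proof}

The same argument applies when $\hat c$ is the posterior median under the inverse gamma hyperprior of \cite{SV}, whenever the conditions of their Theorem~25 hold. That theorem gives posterior mass tending to one to a set $\{c:D_1(c)\lesssim k(c)\}$, with $p=1$. By monotonicity this set is an interval, so it contains the median.

\section{On the extrapolation condition}\label{sec:ext}

\subsection{The logarithmic horizon}

A signal energy of order $k$ can be estimated consistently when it is spread over $o(k^2)$ coefficients, by the usual chi-square statistic (see \cite{RV}). One might therefore expect the restriction $h=o(\log k)$ in Theorem~\ref{general} to be a weakness of the estimator \eqref{Fhat}. The next theorem shows that it belongs to the problem, even if the centres and lengths of the intervals may be chosen freely.

\begin{thm}[Lower bound]\label{lower}
Consider Example~\ref{BM} with the risk-based estimator, and let $h(k)/\log k\to\infty$. There is a constant $M_0$, depending only on $\gamma$, such that for every $C>0$ there are sets $\F_n^0\subset\F_n$ with the following properties.
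\begin{enumerate}
\item[(i)] The sets $\F_n$ have horizon $h$.
\item[(ii)] With probability tending to one, uniformly over $\F_n^0$, the oracle intervals $(SY)_i\pm M^*s_i$ have average length at most $M_0n^{-2/5}$.
\item[(iii)] Any data-dependent intervals $C_1,\dots,C_n$ with
\[
\liminf_n\inf_{f\in\F_n}\frac1n\sum_iP_f(f_i\in C_i)\ge\gamma
\]
have lengths that satisfy
\[
\liminf_n\sup_{f\in\F_n^0}\frac1n\sum_iP_f\bigl(|C_i|>Cn^{-2/5}\bigr)\ge\frac\gamma2.
\]
\end{enumerate}
\end{thm}

Thus below the logarithmic horizon the oracle length is attained up to a factor $1+o_P(1)$, while above it no fixed factor suffices for all classes with the given horizon. The proof is in Section~\ref{sec:proofs}.

\subsection{Honest intervals}

The only obstacle to coverage is the size of $\|f-\bar f\|^2$, and within the usual limits this can be checked from the data. Fix $\beta>0$ and put $J=n\wedge\lceil n^{2/(1+4\beta)}\rceil$. Let $\mathcal S_n^\beta$ be the Sobolev ball $\{f:\sum_jj^{2\beta}\theta_j^2\le n\}$ if $\beta>1/4$, and all of $\RR^n$ if $\beta\le1/4$.

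We use a single cell. With $\bar w_j$ the eigenvalues of $\bar S$, define
\[
\hat Q=2\Bigl[\sum_{j\le J}(1-\bar w_j)^2\bigl(\langle Y,e_j\rangle^2-1\bigr)\Bigr]_++\sqrt J\log n,\qquad
\hat\delta=\sqrt{\hat Q/\hat k}\wedge\frac{1-\gamma}2.
\]
Let $\tilde M$ be defined as $\hat M$, but at level $\gamma+\hat\delta$, and consider the intervals
\begin{equation}\label{hon}
(SY)_i\pm\Bigl(\tilde Ms_i+\sqrt{\hat Q/(n\hat\delta)}\Bigr).
\end{equation}

\begin{thm}[Honesty]\label{honest}
For both estimators $\hat c$ the following hold.
\begin{enumerate}
\item[(i)] Uniformly over $\mathcal S_n^\beta$, the intervals \eqref{hon} cover at least a fraction $\gamma-o_P(1)$ of the values $f_i$.
\item[(ii)] Their average length is $O_P(n^{-\alpha/(1+2\alpha)})$ if $\sum_jj^{2\alpha}\theta_j^2\lesssim n$, where $\alpha<pm/2$ and $\alpha<\max(2\beta,1/2)$.
\item[(iii)] Along any sequence $f\in\mathcal P_n$ for which $\hat k/(\sqrt J\log n)\to\infty$ in probability, the fraction covered tends to $\gamma$. Moreover $\tilde M/M^*\to1$ in probability, and the added term in \eqref{hon} is $o_P((\hat k/n)^{1/2})$.
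\end{enumerate}
\end{thm}

The factor two in the range of (ii) is the familiar one from \cite{RV,CLM}. Part (iii) shows that inside this range honesty costs nothing at polished tail functions, not even a constant factor.

\begin{proof}
Put $a_j=(1-\bar w_j)^2\in[0,1]$ and $Z_j=\langle\varepsilon,e_j\rangle$. Let $Q=\|f-\bar f\|^2=\sum_ja_j\theta_j^2$, and let $Q_J$ be the same sum over $j\le J$. The sum in the definition of $\hat Q$ equals
\[
Q_J+\sum_{j\le J}a_j(Z_j^2-1)+2\sum_{j\le J}a_j\theta_jZ_j.
\]
The second term exceeds $2\sqrt{Jx}+2x$ in absolute value with probability at most $2e^{-x}$ \cite[Lemma~1]{LM}. The third is centred normal with variance at most $4Q_J$. Take $x=2\log n$ and a union bound over $k\in K_n$. With probability tending to one, the two terms together are at most $Q_J/2+O(\sqrt{J\log n})$ in absolute value, for all $k$. Hence
\begin{equation}\label{Q}
Q_J+\sqrt J\le\hat Q\le3Q+2\sqrt J\log n.
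\end{equation}

(i). On $\mathcal S_n^\beta$ we have $Q-Q_J\le\sqrt J$, and therefore $Q\le\hat Q$. By Markov's inequality, $|f_i-\bar f_i|$ exceeds the added term in \eqref{hon} for at most a fraction $\hat\delta$ of the points. By the first assertion of Theorem~\ref{allf}, $\bar F(\tilde M)=\gamma+\hat\delta+o_P(1)$. Subtracting gives the claim.

(ii). With probability tending to one, at least a fraction $(1-\gamma)/4$ of the points have $|V_i|>\tilde M$. By \eqref{design}, at least half of these have $s_i^2\gtrsim\hat k/n$. Using Lemma~\ref{weights}(iv) we find
\[
\tilde M^2\hat k\lesssim\|SY-\bar f\|^2\lesssim D_1(\hat c)+\hat k.
\]
Also $\hat Q/\hat\delta\lesssim\hat Q+\hat k$ and $Q\le D_1(\hat c)$. The squared average length is thus $\lesssim(D_1(\hat c)+\hat k+\sqrt J\log n)/n$. Now apply \eqref{oracle}.

(iii). By \eqref{hidden} and \eqref{Q} we have $\hat Q=o_P(\hat k)$. Hence $\hat\delta=o_P(1)$ and $\hat Q/\hat\delta=o_P(\hat k)$. It follows that $\Psi(\tilde M)\to\gamma$, and the last part of the proof of Theorem~\ref{general} gives $\tilde M/M^*\to1$. The added term changes the coverage by $o_P(1)$, by the argument used there for the $r_i$.
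\end{proof}

\section{Discussion}\label{sec:disc}

The intervals \eqref{intervals} are marginal intervals of the usual posterior distribution. Only their credibility level $2\Phi(\hat M_B)-1$ is estimated. Relation \eqref{FPsi} is a rigorous form of Nychka's description of the error as a convolution of bias and noise. Proposition~\ref{wahba} shows that the bias component need not have the variance that the posterior assigns to it, and that its law is not determined by its energy.

Theorem~\ref{allf} uses little about Gaussian process priors. Its proof applies to any two families of linear smoothers with bounded operator norms for which $G$ contains almost all points. Since the result is uniform in $k$, it also permits generalized cross-validation or a choice of smoothing by eye.

The results have three limitations. First, our bounds on the coverage error decrease only logarithmically, as is common in Gaussian deconvolution, and we have not studied the choice of $H$ and $T$ at realistic sample sizes. Second, the errors are assumed normal with known variance. Third, Theorems~\ref{general} and~\ref{lower} leave open the boundary case $h(k)\asymp\log k$.

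\section{Technical proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{wahba}}

For $j\to\infty$ with $j=o(n)$ we have $\lambda_j\sim n/(\pi j)^2$. Riemann sums, dominated by means of \eqref{eig}, show that for $k=k(c)\to\infty$ with $k=o(n)$,
\[
k\sim\tfrac12\sqrt{cn},\qquad D_2(c)\sim k/2,\qquad D_1(c)\sim C_\alpha nk^{-2\alpha},
\]
with a constant $C_\alpha>0$. Let $k_n\asymp n^{1/(1+2\alpha)}$ be an integer minimizer of $C_\alpha nk^{-2\alpha}+k/2$. At $k_n$ we have $D_1\sim k_n/(4\alpha)$.

By \eqref{oracle}, $\hat k/k_n\to1$ and hence $c_{\hat k}/c_{k_n}\to1$ in probability. The ratios of the factors $1-w_j$ at these two scales then tend to one, uniformly in $j$. So the vector $(I-S)f$ at $\hat k$ differs by $o_P(\sqrt{k_n})$ in norm from its value $b$ at $k_n$.

Fix $\delta>0$ and consider points $x_i\in[\delta,1-\delta]$. Lemma~\ref{abel}, applied to the decreasing sequences $w_j$ and $w_j^2$, gives $s_i^2\sim k_n/n$ and $\sigma_i^2\to1/2$, uniformly in these points.

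Next let $a_j=(1-w_j)|\theta_j|$ at $k=k_n$. The factor $1-w_j$ is increasing and $\lesssim1\wedge(j/k_n)^2$, and $|\theta_j|$ decreases to $|\theta_{n+1}|=0$. Since $\alpha<3/2$, the total variation of $a$ satisfies
\[
\mathrm{TV}(a)\le2\sum_j(1-w_j)\bigl(|\theta_j|-|\theta_{j+1}|\bigr)\lesssim\sqrt n\,k_n^{-1/2-\alpha}\lesssim1.
\]
Hence also $\max_ja_j\lesssim1$ and $\mathrm{TV}(a^2)\lesssim1$, while $\sum_ja_j^2\sim k_n/(4\alpha)$.

If all signs are positive, Lemma~\ref{abel} gives $b_i=O(n^{-1/2})=o(s_i)$. If the signs are random, then $b_i/s_i$ at $k=k_n$ is a sum of independent centred terms of size $O(k_n^{-1/2})$. By Lemma~\ref{abel} its variance tends to $1/(4\alpha)$, and its covariance with $b_{i'}/s_{i'}$ tends to zero when $|x_i-x_{i'}|\ge\delta$. The bivariate central limit theorem and Chebyshev's inequality, followed by $\delta\downarrow0$, show that the empirical law of the $b_i/s_i$ tends to $\mathcal N(0,1/(4\alpha))$ in probability.

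All these functions belong to one class $\mathcal P_n$, so \eqref{hidden} and \eqref{FPsi} apply. In particular $\beta_i=-b_i/s_i+o_P(1)$ outside a vanishing fraction of the points. Thus $\Psi$, and with it $F$, has the stated limit. The convergence is uniform because the limit is a continuous distribution function.

Finally, the law of $(\langle Y,e_j\rangle^2)_j$ does not depend on the signs. A function of this vector that gave coverage tending to $\gamma$ would converge in probability to $z_\gamma\sqrt v$ for both values of $v$, which is impossible.\qed

\subsection{Proof of Theorem~\ref{lower}}

Let $\mu_0$ and $\mu_1$ be as in Lemma~\ref{mu}, with $\mu_0(\{0\})>(1+\gamma)/2$. Choose $R$ so large that $\mu_1$ gives mass at most $\gamma/2$ to every interval of length $C/R$. Put
\[
k=n^{1/5},\qquad N=\lceil12R^2k\log k\rceil,
\]
and note that $\sqrt{k/n}=n^{-2/5}$. Divide the design into $N$ blocks of consecutive points, with sizes $n_l\le2n/N$. For $u\in\{0,1\}$ let $\Pi_u$ be the law of
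\[
f=g+\psi,\qquad g=\sqrt n\,e_1,\qquad\psi_i=R\sqrt{k/n}\;\xi_l\quad\text{for $i$ in block $l$},
\]
where $\xi_1,\dots,\xi_N$ are independent with law $\mu_u$.

\emph{Step 1: the two priors cannot be told apart.}
The standardized block sums of $Y-g$ are sufficient. They have the form $\nu_l\xi_l+Z_l$, with independent standard normal $Z_l$ and
\[
\nu_l^2=R^2kn_l/n\le1/(6\log k).
\]
Their characteristic functions under the two priors agree for $|t|\le1/\nu_l$, and are bounded by $e^{-t^2/2}$. The densities therefore differ by $O(e^{-1/(2\nu_l^2)})$, uniformly. Integrate this bound over $|x|\le e^{1/(6\nu_l^2)}$ and use Chebyshev's inequality outside. This bounds the $L_1$-distance by $O(e^{-1/(3\nu_l^2)})=O(k^{-2})$. The two marginal laws of $Y$ are thus at total variation distance $O(Nk^{-2})=o(1)$.

\emph{Step 2: the spectrum of $\psi$.}
The sum over the blocks of $(\sum_{i\text{ in block }l}e_j(i))^2$ is at most $2n/N$, by the Cauchy--Schwarz inequality. It is also $O(Nn/j^2)$, since each inner sum is $O(\sqrt n/j)$ by the formula for a geometric sum. Under both priors, therefore,
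\[
\E\langle\psi,e_j\rangle^2\le C_R\min\bigl(k/N,\,kN/j^2\bigr).
\]
Here and below $C_R$ denotes a constant that may depend on $R$. Let $J_n$ be any sequence with $J_n/N\to\infty$. By the law of large numbers and Markov's inequality there are $\delta_n\to0$ such that, with probability tending to one under both priors,
\begin{equation}\label{good}
\|\psi\|^2\le C_Rk,\qquad
\sum_{j\le k\sqrt{\log k}}\langle\psi,e_j\rangle^2\le\delta_nk,\qquad
\sum_{j>J_n}\langle\psi,e_j\rangle^2\le\delta_nk.
\end{equation}
Let $\F_n$ be the set of all $g+\psi$ satisfying \eqref{good}. Let $\F_n^0$ be the subset for which $\psi$ vanishes at $(1+\gamma)n/2$ or more points. Then $\Pi_1(\F_n)\to1$ and $\Pi_0(\F_n^0)\to1$.

\emph{Step 3: proof of (i).}
Let $f\in\F_n$. For $c\in I_n$ we have $\|(I-S_c)g\|^2\asymp nk(c)^{-4}$. Comparing in \eqref{oracle} with the scale that has $k$ degrees of freedom, we find
\[
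D_1(\hat c)+k(\hat c)\le C_Rk
\]
with probability tending to one.

For scales with $k(c)\le C_Rk$, the first two bounds in \eqref{good} and Lemma~\ref{weights}(i) give $\|S_c\psi\|^2=o(k)$. Hence $\|(I-S_c)\psi\|^2=\|\psi\|^2+o(k)$. The cross term between $g$ and $\psi$ in $D_1(c)$ is bounded in absolute value by
\[
2\|(I-S_c)g\|\,|\langle\psi,e_1\rangle|\le\tfrac12\|(I-S_c)g\|^2+o(k).
\]
Apply \eqref{oracle} again. The term $\|\psi\|^2$ now cancels up to $o_P(k)$, and we obtain
\[
nk(\hat c)^{-4}+k(\hat c)\lesssim k
\]
with probability tending to one, for a constant that is free of $R$. Thus $\hat k\in[k/C_1,C_1k]$ for an absolute constant $C_1$.

We now take $J_n$ to be the minimum of $xh(x)$ over the integers $x$ in this interval. The assumption on $h$ ensures that $J_n/N\to\infty$. Both relations in \eqref{horizon} follow.

\emph{Step 4: proof of (ii).}
Write
\[
SY-f=-\psi+\bigl[S\psi-(I-S)g+S\varepsilon\bigr].
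\]
By Step~3 and Lemma~\ref{weights}(iv), the squared norm of the bracket is at most an absolute constant times $k$, with probability tending to one. For $f\in\F_n^0$ the first term vanishes at a fraction $(1+\gamma)/2$ of the points. Markov's inequality and \eqref{design} then bound $M^*$ by a constant depending only on $\gamma$. The average length is at most $2M^*(\hat k/n)^{1/2}$.

\emph{Step 5: proof of (iii).}
Work under $\Pi_1$, and let $i$ belong to block $l$. If $\xi_l$ is replaced by zero when generating $Y$, then the joint law of $(\xi_l,Y)$ changes by at most $\nu_l\E|\xi_l|=o(1)$ in total variation. After this change $C_i$ is independent of $\xi_l$. Since $f_i=g_i+Rn^{-2/5}\xi_l$, the choice of $R$ gives
\[
P\bigl(f_i\in C_i,\ |C_i|\le Cn^{-2/5}\bigr)\le\gamma/2+o(1),
\]
uniformly in $i$. The average coverage probability under $\Pi_1$ is at least $\gamma-o(1)$, because $\Pi_1(\F_n)\to1$. Hence
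\[
\frac1n\sum_iP\bigl(|C_i|>Cn^{-2/5}\bigr)\ge\gamma/2-o(1).
\]
By Step~1 the same holds under $\Pi_0$. Since $\Pi_0(\F_n^0)\to1$, assertion (iii) follows.\qed

\section{Technical results}\label{sec:tech}

\begin{lem}\label{weights}
In (i) and (ii) let $k=k(c)\ge1$, $A\ge1$, $h\ge1$ and $p\in\{1,2\}$.
\begin{enumerate}
\item[(i)] We have $w_j\asymp1\wedge(k/j)^m$ and $k(Ac)\lesssim A^{1/m}k$.
\item[(ii)] We have $D_1(Ac)\lesssim(h^m/A)^pD_1(c)+\sum_{j>hk}\theta_j^2$. Moreover, there is a constant $C_0\ge1$ such that $\sum_{j\ge C_0k}\theta_j^2\le4D_1(c)$.
\item[(iii)] We have $\lim_{\sigma\downarrow0}\limsup_n\max_{k\in K_n}n^{-1}\#\{i:\sigma_i<\sigma\}=0$.
\item[(iv)] With probability tending to one, $\|S\varepsilon\|^2\le4k$ for all $k\in K_n$.
\end{enumerate}
\end{lem}

\begin{proof}
(i). With $u=(cn)^{1/m}$, condition \eqref{eig} gives $w_j\asymp1\wedge(u/j)^m$. As $m>1$, the sum over $j$ is of order $u^m$ for $u\le1$ and of order $u\wedge n$ for $u\ge1$. Thus $k\ge1$ forces $u\gtrsim1$ and $k\asymp u\wedge n$. This gives the first claim, both sides being of order one if $u>n$. The second follows by summing the inequality $w_j(Ac)\le1\wedge Aw_j(c)$.

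(ii). For $j\le hk$ we have $w_j\gtrsim h^{-m}$, so that
\[
\frac{1-w_j(Ac)}{1-w_j(c)}=\frac1{1+(A-1)w_j}\le\frac1{Aw_j}\lesssim\frac{h^m}A.
\]
For $j>hk$ use $1-w_j(Ac)\le1$. The last claim holds because $w_j\le1/2$ for $j\ge C_0k$, by (i).

(iii). For $R\ge1$ put $t_i=\sum_{j>Rk}w_je_j(i)^2$. By (i), $\sum_it_i\lesssim R^{1-m}k$. The fraction of points with $s_i^2\ge\delta k/n$ and $t_i>s_i^2/2$ is therefore $\lesssim R^{1-m}/\delta$. If $t_i\le s_i^2/2$, then
\[
(S^2)_{ii}\ge(s_i^2-t_i)\min_{j\le Rk}w_j\gtrsim R^{-m}s_i^2.
\]
Choose first $\delta$ small, using \eqref{design}, and then $R$ large.

(iv). The variable $\|S\varepsilon\|$ is 1-Lipschitz in $\varepsilon$ and has mean at most $\sqrt k$. It exceeds $2\sqrt k$ with probability at most $e^{-k/2}$. Sum this over $k\ge\min K_n$.
\end{proof}

\begin{lem}\label{abel}
Consider Example~\ref{BM} and fix $\delta>0$. For a sequence $a_1,\dots,a_n$ put $a_{n+1}=0$ and $\mathrm{TV}(a)=\sum_j|a_j-a_{j+1}|$. If $x_i,x_{i'}\in[\delta,1-\delta]$ and $|x_i-x_{i'}|\ge\delta$, then each of
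\[
\sqrt n\sum_ja_je_j(i),\qquad n_+\sum_ja_je_j(i)^2-\sum_ja_j,\qquad n\sum_ja_je_j(i)e_j(i')
\]
is $O(\mathrm{TV}(a))$, with a constant depending only on $\delta$. In particular $s_i^2=(k+O(1))/n_+$ for such points.
\end{lem}

\begin{proof}
For $0<y<2$ the partial sums over $j$ of $e^{\mathrm i(j-1/2)\pi y}$ are bounded by $1/\sin(\pi y/2)$. Furthermore,
\[
n_+e_j(i)e_j(i')=\cos\bigl((j-\tfrac12)\pi(x_i-x_{i'})\bigr)-\cos\bigl((j-\tfrac12)\pi(x_i+x_{i'})\bigr),
\]
also for $i=i'$. The three bounds follow by summation by parts. For the final claim take $a_j=w_j$, which has $\mathrm{TV}(a)\le1$.
\end{proof}

Laws whose characteristic functions agree near zero are a standard device in deconvolution lower bounds; see \cite{CH,Fan} for related constructions. We need a pair of which one member is almost a point mass.

\begin{lem}\label{mu}
For every $q<1$ there are symmetric probability measures $\mu_0,\mu_1$ with finite variance, whose characteristic functions agree on $[-1,1]$, such that $\mu_0(\{0\})>q$ and $\mu_1$ has a bounded density.
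\end{lem}

\begin{proof}
Let $\kappa_0$ be a real, even Schwartz function whose Fourier transform equals one on $[-1,1]$. Let $\varphi_\eta$ be the $\mathcal N(0,\eta^2)$ density. The Schwartz function
\[
\kappa=\varphi_\eta+\kappa_0-\varphi_\eta*\kappa_0
\]
also has Fourier transform equal to one on $[-1,1]$. Its negative part satisfies $\|\kappa_-\|_1\le\|\kappa_0-\varphi_\eta*\kappa_0\|_1$, which tends to zero as $\eta\downarrow0$.

The measures $\delta_0+\kappa_-(x)\,dx$ and $\kappa_+(x)\,dx$ have the same Fourier transform on $[-1,1]$, and in particular the same total mass $1+\|\kappa_-\|_1$. Normalize them to obtain $\mu_0$ and $\mu_1$, and take $\eta$ small.
\end{proof}

\end{document}
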